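# The temperature at which simulated annealing leaves equilibrium on the random knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simulated annealing on the 0-1 knapsack problem with $N$ items, independent uniform weights and values, and weight limit $W=bN$, where $1/6<b<1/2$. A move changes at most $k$ items, with $k$ fixed. We prove that annealing leaves equilibrium at temperature $N^{-1+1/k+o(1)}$. If $0<\alpha<1-1/k$, a cooling schedule of polynomial length follows the Gibbs measure in total variation down to temperature $N^{-\alpha}$. If $\alpha>1-1/k$, no cooling schedule of length $\exp(N^c)$ does so, for some $c>0$. It follows that for $k\ge2$, polynomial-time annealing comes within $N^{2/k-1+\varepsilon}$ of the optimal value. For $k=1$ we show that the best expected error in time $\tau$, over all schedules started from the empty knapsack, is $\Theta(N/\ln^2\tau)$ when $N^C\le\tau\le\exp(N^{1/4})$. The main step is an entropy argument that simulates exchanges of $2k-2$ items by moves of $k$ items.

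## 1 Introduction

An instance of the 0-1 knapsack problem (KP) consists of weights $w_1,\dots,w_N$, values $v_1,\dots,v_N$ and a limit $W$. The task is to find

$$V=\max\{v\cdot x:\ x\in\{0,1\}^N,\ w\cdot x\le W\}.$$

Simulated annealing [KGV83] treats $-v\cdot x$ as an energy and runs a Metropolis chain on the feasible vectors while the temperature $T$ is lowered.

Williams [Wil21] studied the equilibrium of this system. By a steepest descent approximation he obtained Fermi–Dirac occupancies for the items and showed that they become a greedy rule as $T\to0$. He then compared annealing, greedy and dynamic programming numerically. His analysis leaves open how much of this equilibrium an annealer can actually reach.

In this work we answer that question for uniformly random instances and every fixed move size $k$. The threshold has a simple explanation. At temperature $T$ about $NT$ items are undecided, and the unused capacity is of order $T$. An undecided item can change only together with $k-1$ others that cancel its weight to within $T$. There are about $(NT)^{k-1}T$ such moves, and this number passes through one at $T=N^{-1+1/k}$.

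The difficulty is to show that so few moves suffice for equilibration. Each move disturbs $k-1$ other items, and a path argument must eventually restore them. If every disturbed item is flipped twice, a first-moment count suggests that short restoring sequences exist only when $(NT)^{k/2}T\gtrsim1$. For $k\ge3$ this is far above the threshold. We replace short sequences by long random ones, whose existence follows from a bound on entropy.

The closest earlier result is the theorem of Morris and Sinclair [MS04] that single flips mix in polynomial time at infinite temperature. General theory [Haj88, HS88] gives convergence of annealing under logarithmic schedules, in terms of energy barriers. Recent work uses weak Poincaré inequalities to show that annealing samples spin glasses at fixed temperatures [HMRW25, HLY26], and we use the same reduction. Other methods solve random KP instances in expected polynomial time [BV04] and count solutions approximately in almost linear time [FJ25, CMMZ26], but they do not describe the annealing dynamics. We know of no earlier result that locates its loss of equilibrium.

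Our entropy argument descends from the doubling arguments for random generators of finite groups [ER65, BS84]. It takes the form used for random walks in [BDKY15]. A similar gap between short relations and isolated elements occurs for Freiman homomorphisms of sparse random sets, where Conlon and Gowers [CG17] closed it by transference.

Section 2 states the results. Section 3 compares the Gibbs measure with the Fermi–Dirac product measure. Section 4 proves equilibration above the threshold, and Section 5 proves freezing below it. Section 6 treats single flips and compares annealing with the greedy algorithm.

## 2 Annealing Dynamics for the Knapsack Problem

The pairs $(w_i,v_i)$ are independent and uniform on $[0,1]^2$, and $W=bN$ for a fixed $b\in(1/6,1/2)$. The case $b=1/4$ corresponds to the half-capacity limit used in [Wil21]. Let $\Omega$ be the feasible set. The Gibbs measure at inverse temperature $\beta=1/T$ is $\pi_\beta(x)\propto e^{\beta v\cdot x}$ on $\Omega$. We write $x\oplus A$ for $x$ with the coordinates in $A$ flipped, and call this a *$k$-move* if $1\le|A|\le k$.

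> **Algorithm 1 ($k$-move annealing).**
> 1. Choose $X_0\in\Omega$ and a schedule $\beta(t)\ge0$.
> 2. Give every nonempty set $A$ of at most $k$ items a Poisson clock of rate one.
> 3. When the clock of $A$ rings at time $t$, let $X'=X\oplus A$. If $X'\in\Omega$, move to it with probability $\min\{1,e^{\beta(t)\,v\cdot(X'-X)}\}$.

A unit of time costs at most $N^k$ proposals on average. A schedule may depend on the instance but not on the trajectory. A *cooling schedule* is continuous, piecewise $C^1$ and nondecreasing.

Let $\mu_t$ be the law of $X_t$, and let $\|\cdot\|$ denote total variation distance. "Whp" means with probability $1-o(1)$ over the instance. Positive constants $C,c$ depend only on fixed parameters and may change from line to line. We omit integer parts.

**Theorem 1 (equilibration).** *Let $k\ge2$ and $0<\alpha<1-1/k$. There is $C$ such that whp the following holds for every initial state and every cooling schedule with $\beta(0)=0$ and $\beta'(t)\le N^{-C}$ while $\beta(t)\le N^\alpha$.*

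*(a) If $t\ge N^C$ and $\beta(t)\le N^\alpha$, then $\|\mu_t-\pi_{\beta(t)}\|\le1/N$.*

*(b) If $\beta(t)\ge N^\alpha$, then $V-v\cdot X_t\le CN^{1-2\alpha}$ with probability at least $1-2/N$.*

**Theorem 2 (freezing).** *Let $k\ge1$ and $1-1/k<\alpha<1$. There is $c>0$ such that whp the following holds with $\tau=\exp(N^c)$.*

*(a) For every initial state and every cooling schedule with $\beta(0)\le N^\alpha$ and $\beta(\tau)\ge2N^\alpha$, there is $t\le\tau$ with $N^\alpha\le\beta(t)\le2N^\alpha$ and $\|\mu_t-\pi_{\beta(t)}\|=1-o(1)$. The $o(1)$ is uniform.*

*(b) At constant $\beta=N^\alpha$, we have $\|\mu_\tau-\pi_\beta\|=1-o(1)$ for all initial states outside a set of $\pi_\beta$-measure $o(1)$.*

**Theorem 3 (single flips).** *Let $k=1$ and $X_0=0$. There is $C$ such that for any sequence $\tau$ with $N^C\le\tau\le\exp(N^{1/4})$, whp*

$$\inf_{\beta(\cdot)}\ \mathbb E\,[V-v\cdot X_\tau]=\Theta\!\left(N/\ln^2\tau\right).$$

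*The infimum is over all measurable schedules, monotone or not.*

## 3 Approximating the Gibbs Measure

Let $s(x)=W-w\cdot x$ be the *slack*. For $\gamma>0$ put $r_i=v_i-\gamma w_i$ and $L=\gamma W+\sum_i\max(r_i,0)$. Call item $i$ *misplaced* in $x$ if $x_i\ne\mathbf 1\{r_i>0\}$. Then

$$H(x):=L-v\cdot x=\gamma s(x)+\sum_{i\text{ misplaced}}|r_i| .\tag{1}$$

In particular $V\le L$. Let $\nu=\nu_{\beta,\gamma}$ be the product measure with $\nu(x_i=1)=1/(1+e^{-\beta r_i})$. These are the occupancies of [Wil21], with $e^{-\beta\gamma}$ in place of the saddle point $z_0$. By (1),

$$\pi_\beta(x)=\zeta^{-1}\nu(x)\,e^{-\beta\gamma s(x)}\mathbf 1\{s(x)\ge0\},\qquad Z(\beta):=\sum_{x\in\Omega}e^{-\beta H(x)}=\zeta\,\Xi(\beta),\tag{2}$$

where $\zeta\le1$ is the normalization and $\Xi(\beta)=\prod_i(1+e^{-\beta|r_i|})$.

The equation $\mathbb E[w\mathbf 1\{v>\gamma w\}]=b$ has the solution $\gamma_0=3(1/2-b)\in(0,1)$. Let $\Gamma$ be the set of multiples of $N^{-3}$ in $[\gamma_0/2,(1+\gamma_0)/2]$. By Chernoff bounds, whp $\#\{i:|r_i|\le\rho\}\le8N\rho$ for all $\gamma\in\Gamma$ and $\rho\ge(\ln N)^2/N$. Summing over dyadic $\rho$ gives

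$$\ln\Xi(\beta)\le CN/\beta,\qquad(\ln\Xi)''(\beta)\le CN/\beta^3\qquad(0<\beta\le N/\ln^2N).\tag{3}$$

### 3.1 Adjusting the slack

Fix an integer $\ell\ge1$ and $0<\alpha<\ell/(\ell+1)$. Set

$$\Lambda=N^{-\alpha},\qquad\eta=\Lambda/\ln N,\qquad N'=N^{1-4\delta},\qquad D=(N'\Lambda)^\ell\eta,$$

where $\delta>0$ is small enough that $D\to\infty$.

A *helper* is an item with $|r_i|\le\Lambda$. For $\beta\le N^\alpha$, flipping a helper changes $\nu$ by a factor of at most $3$. An item is *light* if $w_i\le\omega$, where $\omega=1$ for $\ell=1$ and $\omega=3/5$ otherwise. Flipping $i$ in the state $x$ changes the weight by $a_i=(1-2x_i)w_i$. We write $a(A)=\sum_{i\in A}a_i$.

**Lemma 4.** *Fix $\gamma\in\Gamma$ and $\beta\le N^\alpha$. Draw the instance and then $x\sim\nu$. With probability at least $1-e^{-N^c}$, for every $\lambda\in[-1,1]$ there are $N^c$ disjoint $\ell$-sets $A$ of light helpers with $|a(A)-\lambda|\le\eta/2$.*

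*Proof.* The triples $(w_i,r_i,x_i)$ are i.i.d. An item is a light helper with probability $\Theta(\Lambda)$. Given this, $a_i$ has a density bounded above and below on $[-\omega,\omega]$.

Take $\ell$ disjoint groups of $N'$ indices. Let $Y$ count the tuples of light helpers, one from each group, whose sum is within $\eta/4$ of $\lambda$. Then $\mathbb EY=\Theta(D)$. Two tuples sharing $j$ members, $0<j<\ell$, both qualify with probability $O(\Lambda^{2\ell-j}\eta^2)$. Hence

$$\operatorname{Var}Y=O\big(D+D^2/(N'\Lambda)\big)=o(D^2).\tag{4}$$

Repeat this on $N^{4\delta}/\ell$ disjoint collections of groups. A Chernoff bound and a union bound over the multiples $\lambda$ of $\eta/4$ finish the proof. ∎

We use such statements as follows. By Markov's inequality and a union bound, whp the exceptional states have $\nu$-measure at most $e^{-N^c}$, with a smaller $c$, for all $\gamma\in\Gamma$ and all multiples $\beta\le N^\alpha$ of $1/N$. Changing $\beta$ by at most $1/N$ changes $\nu$, $\pi_\beta$ and $\zeta$ by bounded factors. So in proving Lemma 5 and Proposition 11 we may assume that $\beta$ is such a multiple.

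**Lemma 5.** *Fix $0<\alpha<1$. Whp, for every $\beta\in[\ln N,N^\alpha]$ there is $\gamma=\gamma(\beta)\in\Gamma$ with $\zeta\ge N^{-C}$. In particular $\pi_\beta\le N^C\nu$.*

*Proof.* By the law of large numbers, the $\nu$-mean of $s$ is below $-cN$ at the left end of $\Gamma$ and above $cN$ at the right end, uniformly in $\beta$. The variance of $s$ is at most $N$, and one step in $\Gamma$ changes $\nu$ by a factor $1+O(1/N)$. So some $\gamma\in\Gamma$ has $\nu(s\ge0)\in[1/3,2/3]$.

Draw $x,y\sim\nu$ independently and turn $x$ into $y$ one coordinate at a time. Every intermediate state has law $\nu$. If $s(x)\ge0>s(y)$, one of them has slack in $[0,1]$. Therefore $\nu(0\le s\le1)\ge1/(9N)$.

Choose $\ell$ with $\alpha<\ell/(\ell+1)$. By Lemma 4, all these states except a set of measure $e^{-N^c}$ can be sent to $\{0\le s\le2\Lambda\}$ by flipping $\ell$ helpers. This map is at most $N^\ell$-to-one. So $\nu(0\le s\le2\Lambda)\ge N^{-C}$, and on that set $e^{-\beta\gamma s}\ge e^{-2}$. ∎

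### 3.2 Cooling from equilibrium

The next bound holds at any cooling speed. Time-dependent $L^p$ norms were used for annealing in [HS88].

**Lemma 6.** *Let $\beta_0<\beta_1$. If $X_0\sim\pi_{\beta_1}$ and $\beta(t)\ge\beta_1$ is nondecreasing, then*

$$\|\mu_t/\pi_{\beta_1}\|_{L^{p}(\pi_{\beta_0})}\le1\qquad\text{for }p=\frac{\beta(t)-\beta_0}{\beta(t)-\beta_1}\in(1,\infty].$$

*Proof.* By approximation we may take the schedule piecewise constant. While $\beta(t)=\beta_1$ the ratio is identically $1$. At a constant $\beta>\beta_1$, the choice of $p$ makes the $p$-th power of the norm a constant multiple of $\sum_x\pi_\beta(\mu_t/\pi_\beta)^p$. This is nonincreasing by Jensen's inequality, since $\pi_\beta$ is stationary. When $\beta$ jumps up, $p$ decreases, and the norm again does not increase. ∎

Take $\beta_1\in[\ln N,N^\alpha]$ with $\alpha<1$, and let $\beta_0=\beta_1/2$ and $\gamma=\gamma(\beta_1)$. The $L^1$ norm is at most $1$, so (2), (3) and Lemma 5 give

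$$\mathbb E\,e^{\beta_1(V-v\cdot X_t)/2}\le\mathbb E\,e^{\beta_1H(X_t)/2}\le\frac{Z(\beta_1/2)}{Z(\beta_1)}\le e^{CN/\beta_1}.\tag{5}$$

## 4 Annealing Above the Threshold

The Dirichlet form of the dynamics at fixed $\beta$ is

$$\mathcal E(f)=\sum_{\{x,x'\}}\min\{\pi_\beta(x),\pi_\beta(x')\}\,(f(x)-f(x'))^2,$$

summed over pairs in $\Omega$ that are one $k$-move apart.

### 4.1 High temperature

For states $x,y$ and a cyclic interval $I$ of $\{1,\dots,N\}$, the *hybrid* $z_I$ equals $y$ on $I$ and $x$ elsewhere. There are $O(N^2)$ such intervals, including the empty and the full one.

We use the mountain-climbing theorem [GPY89]: if $F,G:[0,1]\to[0,1]$ are continuous, piecewise linear and fix $0$ and $1$, then $F\circ\phi=G\circ\psi$ for some $\phi,\psi$ of the same kind. (One climber waits while the other crosses a flat piece.)

**Lemma 7.** *Any $x,y$ are joined by a path of single flips through hybrids whose weights are within $3$ of the interval between $w\cdot x$ and $w\cdot y$.*

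*Proof.* Put $d_i=w_i(y_i-x_i)$ and $d_0=-\sum_{i\ge1}d_i$. On a circle of $N+1$ unit segments, take the piecewise linear function with these increments. Start two climbers at a minimum and send them to a maximum in opposite directions, at equal heights.

The arc between them grows from a point to the whole circle, and its total increment is always zero. Let $I$ consist of the indices $i\ge1$ whose segments lie wholly in the arc. Then $\sum_{i\in I}d_i$ is within $2$ of $-\theta d_0$ for some $\theta\in[0,1]$. When two indices of $I$ change at once, we change them in turn, at an extra cost of $1$. ∎

**Proposition 8.** *For every instance and every $\beta\ge0$, $\operatorname{Var}_{\pi_\beta}f\le N^Ce^{C\beta}\mathcal E(f)$.*

*Proof.* We use the complementary-state encoding, as in [MS04]. An infeasible state contains an item of weight more than $b$. So a state of weight at most $W+3$ becomes feasible after $O(1)$ removals. It follows that the sum of $e^{\beta v\cdot z}$ over such states is at most $N^Ce^{C\beta}$ times the sum over $\Omega$.

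For $x,y\in\Omega$, repair each hybrid of Lemma 7 in this way. Join consecutive repaired states through their coordinatewise minimum, and erase loops. This gives a feasible path of length at most $N^C$. Each of its edges is within distance $O(1)$ of a hybrid $z=z_I$ such that both $z$ and $\bar z=x+y-z$ have weight at most $W+3$.

For fixed $I$, the map $(x,y)\mapsto(z,\bar z)$ is injective and preserves the total value. Apply Cauchy–Schwarz along the path and sum over $\bar z$, $I$ and $z$. The result follows because $e^{\beta v\cdot z}$ is within a factor $e^{C\beta}$ of its value at either end of the edge. ∎

### 4.2 Ladders

From now on $k\ge2$, $\ell=k-1$ and $\alpha<\ell/(\ell+1)$, with the notation of Section 3.1.

We want to flip one item while changing the weight gradually. To do so we pass through a sequence of $\ell$-sets of helpers with slowly varying sums. Replacing one such set by the next flips $2\ell$ items, which is not a $k$-move when $k\ge3$. The following objects will simulate it.

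A *mixer* consists of a set $U$ of helpers and involutions $g_1,\dots,g_J$ of $\{0,1\}^N$, with $J\le N$. They read and change only coordinates in $U$, and they satisfy two conditions.

- **(M1)** If $g_jx\ne x$, then $x$ and $g_jx$ are joined by two $k$-moves that flip only helpers. The intermediate weight is within $2\eta$ of $w\cdot x$.
- **(M2)** Every composition of the $g_j$ changes the weight by less than $\Lambda$.

Let $K_j(x,\cdot)$ be $\nu$ conditioned on $\{x,g_jx\}$, and let $M=K_J\cdots K_1$. Two states are *linked* by the mixer if they differ in at most $2\ell$ coordinates, all in $U$, and $\|M(x,\cdot)-M(x',\cdot)\|\le1/2$. This does not depend on their common coordinates outside $U$.

A *ladder* for $x$ in an index set $Q$ is a sequence of $\ell$-sets $A_j\subset Q$ of helpers, indexed by the integers $j$ with $|j|\eta\le\omega$, such that:

- $|a(A_j)-j\eta|\le\eta/2$;
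- $x\oplus A_j$ and $x\oplus A_{j+1}$ are at most one $k$-move apart, or are linked by a mixer with $U\subset Q$.

**Lemma 9.** *Fix $\gamma\in\Gamma$ and $\beta\le N^\alpha$. There are $N^\delta$ disjoint index sets, called zones, and a family of at most $N^C$ mixers, built from the instance and auxiliary randomness, with the following property. With probability at least $1-e^{-N^c}$, a state $x\sim\nu$ has a ladder in every zone that uses only these mixers.*

*Proof.* For $\ell=1$, apply the proof of Lemma 4 inside each zone. Consecutive rungs are then at most one $2$-move apart.

Let $\ell\ge2$ and $R=N^\delta$. A zone consists of $R$ even and $R$ odd *pools*. A pool has $N'$ indices of each label $q=1,\dots,\ell$, together with $N''=N^{1-3\delta}$ spare indices.

*Step 1: candidate rungs.* Choose signs $\sigma_q$ and affine functions $p_q:[-3/5,3/5]\to[1/10,4/5]$ with $\sum_q\sigma_qp_q(\lambda)=\lambda$, as follows.

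- For $\ell=2$, take signs $(+,-)$ and functions $\frac{1+\lambda}2,\frac{1-\lambda}2$.
- For $\ell=3$, take signs $(+,+,-)$ and functions $\frac{1+\lambda}4,\frac{1+\lambda}4,\frac{1-\lambda}2$.
- For larger $\ell$, append pairs with opposite signs and $p_q=1/2$.

An item of label $q$ is *off* if $a_i=\sigma_qw_i$, and *on* otherwise. Let $\xi_i$ be the indicator that it is on. Put $h=1/20$.

A *candidate* at level $j$ in a pool is a tuple $A$ of its helpers, one of each label and all off, with $|w_i-p_q(j\eta)|\le h/4$ and $|a(A)-j\eta|\le\eta/2$. By the computation (4), there are at least $cD$ candidates with probability $1-o(1)$. In each pool of the parity of $j$, choose one candidate uniformly if there is one.

*Step 2: the mixer for a level $\lambda=j\eta$ and two pools.* Let $P$ have the parity of $j$ and $P'$ the other parity. Let $u_*\in[-h,h]$ be a number to be fixed below. For an item of label $q$ put

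$$e_i=\sigma_q\big(w_i-p_q(\lambda)\big)+u_*/\ell .$$

Let $U$ consist of the labelled helpers in $P\cup P'$ with $|e_i|\le h$. Let $\mathcal T(u)$ be the set of tuples in $U$, one item of each label, with $|\sum e_i-u|\le2\eta$. Turning such a tuple on changes the weight by $\lambda-u_*+\sum e_i$. For large $N$, the candidates at level $j$ in $P$ and at level $j+1$ in $P'$ all belong to $\mathcal T(u_*)$.

Draw $\theta$ uniformly from $[0,1]$, and call $\lfloor\theta+\Lambda^{-1}\sum_{i\in U}e_i\xi_i\rfloor$ the *class* of a state. For tuples $A,B$, let $g_{A,B}$ flip $A\cup B$ if one of them is entirely on, the other is entirely off, and the class is preserved. Otherwise $g_{A,B}$ does nothing. These involutions preserve the class and the number of on items of each label, so they satisfy (M2).

A *random involution at $u$* is $g_{A,B}$ with $A,B$ independent and uniform in $\mathcal T(u)$. If $\mathcal T(u)$ is empty, it is the identity.

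Give each spare item $i$ of $P$ a random sign $\epsilon_i$. Call it a *catalyst* if $0\le r_i\le\Lambda$ and $u_i:=\epsilon_iw_i-\lambda+u_*\in[-h,h]$. This has probability $h\Lambda$, and given it, $u_i$ is uniform on $[-h,h]$. With probability $1-o(1)$ there are at least $m=hN''\Lambda/2$ catalysts. If there are fewer, we build no mixer.

Let $g_1,\dots,g_m$ be random involutions at the values $u_i$ of the first $m$ catalysts. They satisfy (M1). Indeed, the flips of the two tuples change the weight by $\epsilon_iw_i$ and $-\epsilon_iw_i$, up to $2\eta$. Whatever the state of the catalyst, we can flip it together with the tuple that cancels it, and then flip it back together with the other tuple.

Draw $J$ uniformly from $\{0,\dots,m-1\}$. The mixer is $g_1,\dots,g_J$.

*Step 3: entropy.* Condition on the labelled items' weights and values and on $\theta$, and restrict all kernels to $\{0,1\}^U$. The $g_n$ are then i.i.d. Put $M_n=K_n\cdots K_1$ and

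$$I_n=\sum_x\nu(x)\,\mathrm{KL}\big(M_n(x,\cdot)\,\|\,\nu\big).$$

Then $I_0\le|U|\ln2$ and $I_m\ge0$. The measure $M_{n+1}(x,\cdot)$ is the $\nu$-average of $M_n(x',\cdot)$ over $x'\in\{x,g_{n+1}x\}$, and the weights in this average are at least $c$. By Pinsker's inequality,

$$I_n-I_{n+1}=\sum_x\nu(x)\,\mathrm{KL}\big(M_n(x,\cdot)\,\|\,M_{n+1}(x,\cdot)\big)\ge c\sum_x\nu(x)\,\|M_n(x,\cdot)-M_n(g_{n+1}x,\cdot)\|^2 .$$

Sum over $n$ and take expectations. If $g$ is a fresh random involution at a uniform $u\in[-h,h]$, then $(M_J,g)$ has the law of $(M_J,g_{J+1})$. Hence

$$\mathbb E\,\|M(x,\cdot)-M(gx,\cdot)\|^2\le C\,\mathbb E|U|/m=O(N^{-\delta}).\tag{6}$$

*Step 4: from an average level to the required one.* The rectangles in the $(w,r)$-plane that define $U$ and the catalysts lie in the region where $(w_i,r_i)$ has density $1$. Changing $\lambda$ or $u_*$ only translates them. So the joint law of $U$, of $(e_i,\sigma_qr_i,\xi_i)_{i\in U}$ and of the catalyst values does not depend on $\lambda$ or $u_*$.

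Consequently the left side of (6), conditioned on $u$, is a deterministic function of $u$ that does not depend on $\lambda$ or $u_*$. We choose $u_*$ to be a point where this function is $O(N^{-\delta})$.

Let $\varphi$ be the fraction of pairs $(A,B)\in\mathcal T(u_*)^2$ that are disjoint and both off in $x$, but for which $x\oplus A$ and $x\oplus B$ are not linked. These two states have different classes with probability at most $4\eta/\Lambda$ over $\theta$. If their classes agree, $g_{A,B}$ maps one to the other. Since $\nu(x)\le3^\ell\nu(x\oplus A)$, we get

$$\mathbb E\varphi\le4\eta/\Lambda+O(N^{-\delta})=o(1).$$

Also $\mathbb E|\mathcal T(u_*)|=O(D)$. By Markov's inequality, the number of such pairs is $o(D^2)$ with probability $1-o(1)$. By Step 1, the chosen candidates of $P$ at level $j$ and of $P'$ at level $j+1$ therefore exist and give linked states with probability $1-o(1)$, uniformly in $j$. If they do not, call $(P,P')$ *bad* at level $j$.

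*Step 5: all levels at once.* At a fixed level, these events are independent for disjoint pairs of pools. Split the $R^2$ pairs of a zone into $R$ perfect matchings and apply Hoeffding's inequality to each. With probability at least $1-e^{-N^c}$, at most $R^2/10$ pairs are bad at every level of every zone.

At each level, at most $3R/10$ pools $P$ then have more than $R/3$ bad partners. Call the other pools *good*. A good pool has at least $2R/3$ partners that are not bad, so one of these is good at the next level. Following such pools from the lowest level to the highest gives the ladder. ∎

### 4.3 Low temperature

Call a state *regular* if it has the properties of Lemmas 4 and 9. As in Section 3.1, whp the mixers can be fixed so that irregular states have $\nu$-measure at most $e^{-N^c}$. Let $\mathcal S=\{3\Lambda\le s\le8\Lambda\}$.

**Lemma 10.** *Let $x,x'$ have slack in $[5\Lambda,6\Lambda]$ and lie within Hamming distance $O(1)$ of a regular state $z$. Then they are joined inside $\mathcal S$ by a path of $k$-moves and links. Outside the coordinates where $x$ and $x'$ differ, each state of the path differs from $x$ only in $O(1)$ helpers.*

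*Proof.* Let $S$ be the set where $x$ and $x'$ differ. Flip each non-light item of $S$ together with a set from Lemma 4 that cancels its weight change to within $\eta$. We can choose these sets disjoint from one another and from all coordinates where $x$ or $x'$ differs from $z$. It remains to flip a bounded set $S'$ of light items, with total weight change at most $\Lambda+O(\eta)$ in absolute value.

Choose two zones that avoid $S'$ and in which the current state agrees with $z$. An item $i\in S'$ can be flipped with a ladder as follows. Flip $A_0$, pass from rung to rung until $|j\eta-a_i|\le\eta$, and then flip $A_j\cup\{i\}$. This restores the zone. The weight moves in steps of at most $2\eta$, monotonically up to an error $O(\eta)$.

Use the first zone for the items with $a_i>0$ and the second for the others. Interleave the two procedures: advance the first when the accumulated weight change is nonpositive, and the second otherwise. Until one of them ends, the accumulated change is $O(\eta)$. Afterwards it moves to its final value, monotonically up to $O(\eta)$. Since $\eta=o(\Lambda)$, the path stays in $\mathcal S$. ∎

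**Proposition 11.** *Whp, for all $\beta\le N^\alpha$ and all $f:\Omega\to\mathbb R$,*

$$\operatorname{Var}_{\pi_\beta}f\le N^C\mathcal E(f)+N^{-8}\|f\|_\infty^2 .$$

*Proof.* By Proposition 8 we may assume $\beta\ge\ln N$. Take $\gamma=\gamma(\beta)$. For $x\in\mathcal S$, let $G(x)$ be the sum of $(f(x)-f(x'))^2$ over the $x'\in\mathcal S$ joined to $x$ by a $k$-move or a link. Put $G=0$ outside $\mathcal S$. We first show that

$$\mathbb E_\nu G\le N^C\mathcal E(f).\tag{7}$$

By (2), $\pi_\beta\ge e^{-10}\nu$ on $\{0\le s\le10\Lambda\}$. A $k$-move may flip an item that is not a helper, and so may change $\nu$ by an unbounded factor. We therefore count each pair $\{x,x'\}$ in $G$ *only at its endpoint of smaller $\nu$-measure*, breaking ties arbitrarily. With this convention, the $k$-moves contribute at most $C\mathcal E(f)$ to (7).

If $x,x'$ are linked, then $M(x,\cdot)$ and $M(x',\cdot)$ share mass at least $1/2$. Hence

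$$(f(x)-f(x'))^2\le4\big(\Psi(x)+\Psi(x')\big),\qquad\Psi(x)=\sum_zM(x,z)(f(x)-f(z))^2 .$$

Each $K_j$ preserves $\nu$. By (M2), a trajectory of the mixer that starts in $\mathcal S$ stays in $\mathcal S'=\{2\Lambda\le s\le9\Lambda\}$. Cauchy–Schwarz and then (M1) give

$$\sum_{x\in\mathcal S}\nu(x)\Psi(x)\le J\sum_{j\le J}\ \sum_{z:\,z,\,g_jz\in\mathcal S'}\nu(z)\big(f(z)-f(g_jz)\big)^2\le N^C\mathcal E(f).$$

There are at most $N^C$ mixers and at most $N^C$ links at each state, so (7) follows.

Now draw $x,y\sim\pi_\beta$ independently. Under $\nu\otimes\nu$ every hybrid has law $\nu$. Also $\pi_\beta(s>C_0)\le\zeta^{-1}e^{-\beta\gamma C_0}$. By Lemma 5, for a large constant $C_0$ and outside an event of probability $N^{-9}$, all hybrids are regular and $s(x),s(y)\le C_0$. The exceptional event accounts for the last term of the proposition.

Outside this event, the hybrids of Lemma 7 have $|s|\le C_0+3$. Assign to each such regular state $z$ a state $z^*$ with slack in $[5\Lambda,6\Lambda]$. To do so, divide the required weight change into the fewest equal parts of size at most $1$, and realize the parts by disjoint sets from Lemma 4. For $z=x$, these $k$-moves pass through feasible states of slack at most $s(x)+6\Lambda$, whose $\pi_\beta$-measure is at least $c\,\pi_\beta(x)$. So $(f(x)-f(x^*))^2$ contributes at most $N^C\mathcal E(f)$ in expectation, and likewise for $y$.

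Lemma 10 joins the states $z^*$ of consecutive hybrids. Consecutive hybrids differ in one coordinate, so every state encountered has the form $z_I\oplus E$, where $E$ is a set of $O(1)$ helpers. After erasing loops, Cauchy–Schwarz gives

$$(f(x^*)-f(y^*))^2\le N^C\sum_{I,E}G(z_I\oplus E).$$

Since $\pi_\beta\otimes\pi_\beta\le N^C\,\nu\otimes\nu$, the expectation of the right side is at most $N^C\,\mathbb E_\nu G$. Now apply (7). ∎

### 4.4 Proof of Theorem 1

Let $\mathcal L_\beta$ be the generator. Let $N^{C_1}$ bound the coefficient of $\mathcal E$ in Proposition 11 and, at $\beta=0$, in Proposition 8. Put $t_*=N^{C_1+2}$.

At fixed $\beta$, the time derivative of $\operatorname{Var}(e^{t\mathcal L_\beta}f)$ is $-2\mathcal E(e^{t\mathcal L_\beta}f)$, and the sup norm does not increase. For $f$ of mean zero, Proposition 11 and reversibility therefore give

$$\|(f\pi_\beta)e^{t_*\mathcal L_\beta}\|_1\le2N^{-4}\|f\|_\infty .$$

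Proposition 8 and $\min\pi_0\ge2^{-N}$ give $\|\mu_0e^{t_*\mathcal L_0}-\pi_0\|_1\le N^{-4}$.

Let $P_{u,t}$ be the transition matrix of the annealing process. Every rate is $k$-Lipschitz in $\beta$. So while $\beta\le N^\alpha$, the matrices $P_{u,u+t_*}$ and $e^{t_*\mathcal L_{\beta(u)}}$ differ by at most $2kN^kt_*^2N^{-C}$ as operators on $\ell^1$. This is at most $N^{-4}$ for large $C$. Now

$$\mu_t-\pi_{\beta(t)}=(\mu_0-\pi_0)P_{0,t}-\int_0^t\beta'(u)\,\big(f_u\pi_{\beta(u)}\big)P_{u,t}\,du,$$

where $f_u=v\cdot x-\mathbb E_{\pi_{\beta(u)}}[v\cdot x]$ and $\|f_u\|_\infty\le N$.

The first term has norm $O(N^{-4})$. The times $u\le t-t_*$ contribute $O(N^{\alpha-3})$, and the remaining times contribute at most $t_*N^{1-C}$. This proves (a).

For (b), apply (a) at the first time that $\beta=N^\alpha$. Then use (5) and Markov's inequality. ∎

## 5 Freezing Below the Threshold

We prove Theorem 2. Put $T=N^{-\alpha}$, $n=NT$ and $B=N^\delta T$. Since $1-1/k<\alpha<1$, we can choose a new $\delta>0$ so small that

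$$(NB)^kB\le nN^{-2\delta},\qquad n\ge N^{2\delta}.$$

Set $\kappa=N^{\delta/4}$ and $\tau=\exp(N^{\delta/2})$. We use Lemma 5 with an exponent in $(\alpha,1)$.

**Isolated items.** Fix $\gamma\in\Gamma$. A *relation* is a nonempty set of at most $k$ items, all with $|r_i|\le B$, such that $|\sum\pm w_i|\le B$ for some choice of signs. An item is *isolated* if it belongs to no relation. It is *closing* if it has the largest index in some relation.

Reveal the items in order. As long as at most $8NB$ of them have $|r_i|\le B$, the next one is closing with probability $O((NB)^{k-1}B^2)$. By Chernoff bounds, fewer than $nN^{-\delta}/(2k)$ items are closing, except with probability $e^{-N^c}$.

Suppose that $Y$ items are not isolated. After a random permutation of the indices, the number of closing items is at most $Y$ and has mean at least $Y/k$. It is therefore at least $Y/(2k)$ with probability at least $1/(2k)$. By exchangeability, $\mathbb P(Y\ge nN^{-\delta})\le2k\,e^{-N^c}$.

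Consequently, whp for all $\gamma\in\Gamma$, both of the sets

$$F_\pm=\{i\text{ isolated}:\ T\le\pm r_i\le2T\}$$

have size $\Theta(n)$.

Let $\mathcal G$ be the set of feasible states with $s\le B$ and no misplaced item with $|r_i|>B$. A $k$-move between two states of $\mathcal G$ flips a relation. So isolated items do not change while the process stays in $\mathcal G$.

**The process stays in $\mathcal G$.** Let $\beta_1=(1+o(1))N^\alpha$ and $\beta_2=\beta_1+\Delta$, where $\Delta=\Theta(\kappa N^\alpha/\sqrt n)$. Put $\beta_0=\beta_1-\Delta$ and $\gamma=\gamma(\beta_1)$. Start from $\pi_{\beta_1}$ and use any nondecreasing schedule with values in $[\beta_1,\beta_2]$.

The exponent in Lemma 6 is then at least $2$. By Cauchy–Schwarz, (1), (2) and Lemma 5,

$$\mu_t(\mathcal G^c)^2\le\sum_{x\in\Omega\setminus\mathcal G}\frac{\pi_{\beta_1}(x)^2}{\pi_{\beta_0}(x)}=\frac{Z(\beta_0)}{Z(\beta_1)^2}\sum_{x\in\Omega\setminus\mathcal G}e^{-\beta_2H(x)}\le N^C\,\frac{\Xi(\beta_0)\Xi(\beta_2)}{\Xi(\beta_1)^2}\,e^{-\gamma\beta_2B}.$$

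By (3), the ratio of the $\Xi$ factors is $\exp O(\Delta^2NT^3)=\exp O(\kappa^2)$. Hence $\mu_t(\mathcal G^c)\le e^{-cN^\delta}$ for all $t$.

A visit to $\mathcal G^c$ lasts at least $N^{-k}$ with probability at least $1/e$. So the probability of a visit by time $\tau$ is at most $CN^k(\tau+1)e^{-cN^\delta}=o(1)$.

**Proof of (b).** Take $\beta(t)=\beta_1=N^\alpha$. With probability $1-o(1)$, the pattern on $F_+$ at time $\tau$ is the initial one. By Lemma 5, each pattern has Gibbs probability at most $N^C(0.9)^{|F_+|}=o(1)$. Markov's inequality over the initial state gives (b).

**Proof of (a).** Let $\gamma'=\gamma(\beta_2)$, and keep $r_i$ defined by $\gamma$. The log-odds of $x_i$ are $\beta_1r_i$ under $\nu_{\beta_1,\gamma}$. Under $\nu_{\beta_2,\gamma'}$ they are $\beta_2r_i+\beta_2(\gamma-\gamma')w_i$.

If $\gamma\ge\gamma'$, the log-odds rise by at least $\Delta T$ on $F_+$. Otherwise they fall by at least $\Delta T$ on $F_-$. On the corresponding set $F$, the two means of $\sum_{i\in F}x_i$ differ by at least $c\kappa\sqrt n$.

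By Hoeffding's inequality and Lemma 5, some event $\mathcal A$, depending only on the coordinates in $F$, has $\pi_{\beta_1}(\mathcal A)=1-o(1)$ and $\pi_{\beta_2}(\mathcal A)=o(1)$. These coordinates do not change. So a process started from $\pi_{\beta_1}$ and cooled to $\beta_2$ within time $\tau$ ends in $\mathcal A$ with probability $1-o(1)$.

Now take a schedule as in (a) and fix an integer $R$. For $j=1,\dots,R$, let $t_j$ be the first time that $\beta=N^\alpha(1+j\kappa/\sqrt n)$. Using independent coins, define an event $E_j$ that has probability $\min\{1,\pi_{\beta(t_j)}(x)/\mu_{t_j}(x)\}$ given $X_{t_j}=x$. Then

$$\mathbb P(E_j)=1-\|\mu_{t_j}-\pi_{\beta(t_j)}\|,\qquad\mathbb P(E_j,\ X_{t_j}=x)\le\pi_{\beta(t_j)}(x).$$

For $i<j$, let $\mathcal A$ be the event constructed for the pair $\beta(t_i),\beta(t_j)$. Then

$$\mathbb P(E_i\cap E_j)\le\mathbb P(E_i,\ X_{t_j}\notin\mathcal A)+\mathbb P(E_j,\ X_{t_j}\in\mathcal A)=o(1).$$

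So some $E_j$ has probability at most $1/R+o(1)$, uniformly in the schedule and the initial state. Letting $R$ grow slowly proves (a). ∎

## 6 Runtime and Accuracy Comparisons

We first prove Theorem 3.

**Upper bound.** Run at the constant value $\beta=c\ln\tau$. Choose $c$ small and then the exponent in $\tau\ge N^C$ large, so that $\beta\ge\ln N$ and the coefficient in Proposition 8 is at most $\sqrt\tau$. Since $\min\pi_\beta\ge e^{-N(\beta+1)}$, the chain is within $1/N$ of $\pi_\beta$ at time $\tau$. By (5) and Jensen's inequality, the expected error is $O(N/\beta^2)$.

**Lower bound.** Let $\gamma$ be the critical value-to-weight ratio of the fractional greedy solution, rounded to a multiple of $N^{-3}$. Whp $\gamma\in\Gamma$. Before rounding, $L$ is the fractional optimum, which is at most $V+1$. So $V-v\cdot x\ge H(x)-2$.

Put $d=1/\ln\tau$. Divide the weight range $[1/4,3/4]$ into intervals of length $d$, and group them into adjacent pairs. In each pair, match items $i$ of the left interval having $r_i\in[-2d,-d]$ with items $j$ of the right interval having $r_j\in[d,2d]$. Whp each of these cells holds at least $Nd^2/2$ items, for all $\gamma\in\Gamma$. This gives $cNd$ disjoint pairs with

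$$w_i<w_j,\qquad v_i\ge c,\qquad 0<v_j-v_i\le6d.$$

Fix such a pair. Item $i$, when present, is removed at rate $e^{-\beta v_i}$ whatever the rest of the state, and similarly for $j$. Considering separately the cases $\beta v_i\ge\ln\tau$ and $\beta v_i<\ln\tau$, we find

$$e^{-\beta v_i}\le Ce^{-\beta v_j}+1/\tau.\tag{8}$$

Let $t_0\ge0$ be the earliest time with $\int_{t_0}^\tau e^{-\beta(t)v_j}dt\le1$. Either $t_0=0$ or this integral equals $1$. In both cases $j$ is absent at some time in $[t_0,\tau]$ with probability at least $1-1/e$.

Consider the first such time. While both items are absent, $i$ enters at least as fast as $j$, because it is lighter. So with conditional probability at least $1/2$, either $j$ stays absent until $\tau$, or $i$ is present at some time from then on. By (8), once $i$ is present it remains until $\tau$ with probability at least $c$.

Each pair therefore contains a misplaced item at time $\tau$ with probability at least $c$. By (1), $\mathbb EH(X_\tau)\ge cNd^2$. Since $Nd^2\to\infty$, the lower bound follows. ∎

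The law $1/\ln^2\tau$ is the residual energy per item that Huse and Fisher [HF86] obtained for independent two-level systems. Here it holds for items coupled by the weight constraint, and no schedule improves its order.

The table compares the additive errors. The greedy entry combines the limit theorem of Calvin and Leung [CL03] with Lueker's bound $O(\ln^2N/N)$ on the expected integrality gap [Lue82].

| Method (polynomial time) | Error $V-v\cdot x$ |
|---|---|
| Annealing, $k=1$, best schedule, time $N^C$ with $C$ large | $\Theta(N/\ln^2N)$ |
| Greedy by value-to-weight ratio | of order $N^{-1/2}$ |
| Annealing, $k\ge2$, slow cooling | at most $N^{2/k-1+\varepsilon}$ |

Allowing pairs of items to move thus lowers the error from nearly linear to $N^\varepsilon$. For $k\ge5$, annealing is more accurate than the greedy algorithm.

## 7 Discussion

The steepest descent description and the annealing dynamics have different ranges of validity. By Lemma 5, the Gibbs measure is at most a polynomial multiple of a Fermi–Dirac product measure at temperature $N^{-\alpha}$, for every $\alpha\in(0,1)$. Given $\gamma(\beta)$, rejection sampling from (2) therefore produces exact Gibbs samples in expected polynomial time throughout this range. The obstruction in Theorem 2 comes from the bounded size of the moves.

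Several questions remain open.

- For $k\ge2$ we have not proved a lower bound on the optimization error that matches $N^{2/k-1}$. Theorem 2 shows that annealing loses equilibrium, but it does not control the state reached afterwards.
- Theorem 1 uses cooling. We do not know whether the chain at a fixed temperature above the threshold mixes in polynomial time from every initial state.
- We have not determined the logarithmic factors in the threshold or optimized the polynomial running time.
- The assumption $b>1/6$ ensures that helpers of every weight exist. Smaller limits, and the correlated instances tested in [Wil21], need further arguments.

## 8 Conclusions

For the uniformly random KP with $W=bN$ and $1/6<b<1/2$, annealing with moves of at most $k$ items leaves equilibrium at temperature $N^{-1+1/k+o(1)}$. At temperatures polynomially above this scale, a schedule of polynomial length follows the Gibbs measure. At temperatures $N^{-\alpha}$ with $1-1/k<\alpha<1$, the equilibrium dynamics needs stretched-exponential time to mix.
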